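# Tight Round Bounds for Sigmoid Circuits in MapReduce over the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frei and Wada showed that MapReduce can simulate an $\mathcal{NC}$ circuit of depth $T$ in $O(T/\log N)$ rounds, and they asked how exactly the MapReduce classes relate to the classical parallel ones. On bits, a superconstant lower bound against polynomially many machines would already separate $\mathcal{NC}^1$ from $\mathcal P$. We prove unconditional tight bounds for exact computation over the real numbers with the sigmoid gate $\sigma$. The lower bounds allow any number of machines, unlimited Boolean communication, randomness, and arbitrary piecewise smooth local computation. The only resource limit is that a reducer receives at most $s$ reals.

For every sigmoid network of fan-in two, with weights and biases given as input, we determine the optimal number of rounds up to a constant factor. A path with $N$ inputs needs at least $N/(s+6)-1$ rounds. A butterfly of depth $T$ and width at least $s$ needs at least $T/(\log s+2)-1$ rounds. The bounds extend to decision problems if the local functions and tests are globally analytic, which covers the real RAM with $+,-,\times,\sigma$ and comparisons. Over this structure, the MapReduce hierarchy is strict and does not contain $\mathcal P$. Moreover, $\mathcal{NC}^{i+1}$ and $\mathcal{DMRC}^i$ are incomparable when memory is measured in terms of the input length. The Boolean questions remain open.

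## 1 Introduction

The natural way to simulate a circuit in MapReduce is to cut it into subcircuits that fit into one machine and to evaluate them in order. Since a machine may compute anything on the data it holds, it is far from clear that this method is optimal. In this paper we prove its optimality for sigmoid networks over the reals, against all programs with piecewise smooth local computation.

The rest of this section gives the background, the related work, and our contribution. Section 2 defines the models, Section 3 contains the proofs, and Section 4 discusses what remains open.

### 1.1 Background and Motivation

A MapReduce computation proceeds in rounds. In each round, mappers transform key-value pairs one by one, the pairs are grouped by key, and each group is handed to a reducer of bounded memory. Karloff, Suri, and Vassilvitskii [11] defined the classes $\mathcal{MRC}^i$ and $\mathcal{DMRC}^i$ of problems solvable in $O(\log^i N)$ randomized and deterministic rounds, respectively.

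Basic questions about these classes are unresolved. Is the hierarchy strict? Does it contain all of $\mathcal P$? Can one round do the work of more than logarithmically many circuit levels? How much total memory does a circuit simulation need?

The classical question of whether $\mathcal P=\mathcal{NC}$ is likewise open, but it has been answered over the reals [7], in the framework of Blum, Shub, and Smale [5]. We do the same for the four questions above, using the gate
$$\sigma(y)=\frac{e^y}{1+e^y}.$$
This is the gate of logistic regression and of classical neural networks.

### 1.2 Related Work

Throughout, $s$ denotes the memory of a reducer. The following results are closest to ours.

1. Roughgarden, Vassilvitskii, and Wang [22] simulate $\Theta(\log s)$ circuit levels per round with one machine per gate. Frei and Wada [9] obtain a logarithmic speedup within the memory limits of [11] and state it as $\mathcal{NC}^{i+1}\subseteq\mathcal{DMRC}^i$. In their proof, $N$ counts the description of the circuit as well as its input.
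2. The polynomial method gives a lower bound of $\Omega(\log_s N)$ rounds [22], which is constant for $s=N^{\Omega(1)}$. The same paper shows that a superconstant bound in this regime, for a problem in $\mathcal P$ and polynomially many machines, would imply $\mathcal{NC}^1\ne\mathcal P$.
3. Stronger bounds are known for algorithms that communicate indivisible tuples [3], and under the one-cycle versus two-cycles conjecture; see [19]. Fish et al. [8] prove hierarchy theorems under the Exponential Time Hypothesis. Chung, Ho, and Sun [6] prove nearly optimal bounds for chains of calls to a random oracle. Our path network has a similar shape but involves no oracle.
4. Kung [14], Cucker [7], and Mulmuley [18] prove parallel lower bounds in algebraic models. They bound the growth of degrees per step, and a reducer obeys no comparable bound. Abelson [1] bounds the communication between two parties that exchange smooth messages. Merrill et al. [17] show under complexity assumptions that nonlinear recurrent networks resist parallelization.

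Compositions of smooth functions of few variables are also the subject of Hilbert's thirteenth problem; see Ostrowski [20]. In this line of work, Beloshapka [4] shows that finite sums of exponentials can require arbitrarily deep compositions. Sums of polynomially many exponentials of linear forms have circuits of logarithmic depth, however, so they cannot give the round bounds we seek.

### 1.3 Contribution

We prove three results about exact computation over the reals. The first two hold for evaluation by piecewise smooth programs and for decision by globally analytic programs, as defined in Section 2.2.

* **Rounds.** For every sigmoid network of fan-in two, evaluation by subnetworks of size $\Theta(s)$ is optimal up to a constant factor, whatever the number of machines (Theorem 5). For paths and butterflies we also obtain the leading constants for large $s$ (Theorem 6).
* **Total memory.** Some explicit circuits require a number of rounds proportional to their depth unless the total communication is within a factor $O(N)$ of their size (Theorem 11). So in this setting, Frei and Wada's convention of charging the circuit to the input cannot be dropped.
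* **Classes.** For the real RAM with $+,-,\times,\sigma$ and comparisons, Corollary 12 gives, for all $i\ge0$,
$$\mathcal{DMRC}^{i+1}_\sigma\not\subseteq\mathcal{MRC}^i_\sigma,\qquad \mathcal P_\sigma\not\subseteq\mathcal{MRC}_\sigma,\qquad \mathcal{DMRC}^0_\sigma\not\subseteq\mathcal{NC}_\sigma,\qquad \mathcal{NC}^{i+1}_\sigma\not\subseteq\mathcal{MRC}^i_\sigma .$$

To our knowledge, these are the first superconstant round lower bounds for $s=N^{\Omega(1)}$ and an efficiently computable function that need no conjecture, no oracle, and no restriction on local computation beyond smoothness.

Some smoothness is necessary. With merely continuous local functions, Kolmogorov's superposition theorem [13] evaluates every continuous function on a cube in $O(\log_s N)$ rounds. Exactness is what lets us avoid the barrier of [22].

The main difficulty is that $\sigma$ is not a black box. Two machines holding $x_1$ and $x_2$ can produce $e^{x_1}$ and $e^{x_2}$, from which $\sigma(x_1+x_2)$ follows by arithmetic. Thus a gate can be evaluated although no machine ever holds its argument. We show that all such shortcuts together gain only a constant number of levels per round.

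## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and logarithms are to base two. *Smooth* means $C^\infty$, and *analytic* means real analytic.

### 2.1 Models of Parallel Computation

A *real circuit* has fan-in at most two and uses the gates $+,-,\times,\sigma$, the constant $1$, and a test gate that outputs $1$ if its argument is nonnegative and $0$ otherwise. A *language* is a subset of $\bigcup_N\mathbb R^N$. The class $\mathcal P_\sigma$ consists of the languages decided by logspace-uniform real circuits of polynomial size. Requiring depth $O(\log^iN)$ gives $\mathcal{NC}^i_\sigma$, and $\mathcal{NC}_\sigma$ is the union of these classes.

A *network* is a finite directed acyclic graph $G$ without parallel edges and with an output node $o$. Its inputs are a bias $b_v$ for every node and a weight $w_{uv}$ for every edge. We also allow further inputs $x$ and a fixed linear form $\ell_v(x)$ at each node. These forms are zero except in Section 3.3. We define
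$$y_v=\ell_v(x)+b_v+\sum_{u\to v}w_{uv}h_u,\qquad z_v=e^{y_v},\qquad h_v=\sigma(y_v)=\frac{z_v}{1+z_v}.$$
The network computes $f_G=h_o$, which is analytic on the whole input space. For every edge $u\to v$, the derivation $\partial=\partial/\partial w_{uv}$ satisfies
$$\partial z_v=h_uz_v,\qquad \partial z_p=0\ \text{ whenever $p$ precedes $v$ in some topological order.}\tag{1}$$

Every node counts as one of its own *ancestors*. A set of nodes is *closed* if it contains all ancestors of its members. Let $\Phi^s_0=\emptyset$, and let $\Phi^s_{j+1}$ consist of the nodes that have at most $s$ ancestors outside $\Phi^s_j$. These sets are closed and increasing. We set
$$\operatorname{depth}_s(G)=\min\{j: o\in\Phi^s_j\}.$$
This is the number of phases needed to evaluate $G$ by possibly overlapping subnetworks of $s$ nodes. The notion goes back to Lawler, Levitt, and Turner [16].

### 2.2 The MapReduce Model

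A key is a bit string. A value is a bit string together with a finite list of reals. The input $x\in\mathbb R^N$ is given as the pairs $\langle i;x_i\rangle$. Each round has three steps.

1. **Map step:** A mapper turns each pair into finitely many pairs.
2. **Shuffle step:** The pairs are grouped by key, in an order that depends only on the discrete history of the computation.
3. **Reduce step:** A reducer turns each group into finitely many pairs.

A program has *local memory* $s$ if no reducer ever receives more than $s$ reals. Its *total communication* is the largest number of reals received by all reducers during a run. Our lower bounds do not count bits at all.

A mapper or reducer with real input $t\in\mathbb R^k$ performs finitely many steps, each of which draws a random bit or asks a yes-or-no question about $t$. It then outputs pairs whose reals have the form $\psi(t)$. The discrete part of its input and the outcomes so far determine the next step, the discrete part of the output, and the functions $\psi$. This dependence need not be computable. We consider two kinds of programs.

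* In a *piecewise smooth* program, the questions are arbitrary. Each $\psi$ is smooth on an open set containing all inputs $t$ that lead to it. This covers the real RAM with division, roots, logarithms, trigonometric functions, and rounding.
* In an *analytic* program, the questions have the form $\psi(t)\ge0$, and every $\psi$ is analytic on all of $\mathbb R^k$.

Let $f\colon\mathbb R^N\to\mathbb R$ be analytic. A program *solves* $f$ if one of the following holds.

* **(E)** It is piecewise smooth, and on every input $x$ at least one of its runs outputs $f(x)$.
* **(D)** It is analytic, and it decides membership in the *threshold set* $\{(x,\alpha,\beta):\alpha+\beta f(x)\ge0\}$ correctly with probability at least $3/4$ on every input.

Following [11], a language is in $\mathcal{MRC}^i_\sigma$ if, for some $0<\varepsilon\le1/2$, it is decided with probability at least $3/4$ by a program with these properties:

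1. It has $O(\log^iN)$ rounds.
2. Its mappers and reducers run in polynomial time and $O(N^{1-\varepsilon})$ space on a real RAM with $+,-,\times,\sigma$ and comparisons.
3. The pairs of each round occupy $O(N^{2-2\varepsilon})$ space.

Here a real or a word of $O(\log N)$ bits takes one unit of space. Such programs are analytic. The deterministic class is $\mathcal{DMRC}^i_\sigma$, and $\mathcal{MRC}_\sigma=\bigcup_i\mathcal{MRC}^i_\sigma$.

## 3 The Limits of Simulating Circuits by MapReduce

Section 3.1 develops an algebraic tool. We use it to bound the number of rounds in Section 3.2 and the total communication in Section 3.3. Section 3.4 derives the class separations.

### 3.1 A Technical Tool

All fields have characteristic zero. A *differential field* is a field with derivations $\partial_1,\dots,\partial_N$. *Embeddings* of differential fields must commute with these derivations. We write $\nabla f=(\partial_1f,\dots,\partial_Nf)$ and identify a vector $\xi$ with the derivation $\xi f=\xi\cdot\nabla f$. If $\xi\in K^N$, then $\xi$ acts on every differential field containing $K$ and commutes with all embeddings that fix $K$.

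We use three standard facts [15, Chapter VIII]. A derivation extends to a purely transcendental extension with arbitrary values on the new variables. It extends uniquely to an algebraic extension. The derivatives of an element that is algebraic over a differential subfield are again algebraic over that subfield.

The first lemma is a form of the Kolchin–Ostrowski theorem [12], and the next two are of a standard kind. We include proofs of the versions we need.

**Lemma 1.** *Let $E\subseteq F$ be fields, and let $\mathcal D$ be a set of derivations of $F$ that map $E$ into itself and annihilate a set $C\subseteq F$. Let $g_1,\dots,g_k\in F^*$ satisfy $Dg_i/g_i\in E$ for all $D\in\mathcal D$. If the $g_i$ are algebraically dependent over $E(C)$, then there are $q\in\mathbb Z^k\setminus\{0\}$ and $e\in E^*$ such that*
$$\sum_i q_i\frac{Dg_i}{g_i}=\frac{De}{e}\qquad\text{for all }D\in\mathcal D.$$

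*Proof.* Choose a basis $B$ of the $E$-vector space $E[C]$ consisting of monomials in $C$. There is a relation $\sum_j e_jc_jg^{\alpha_j}=0$ with $e_j\in E^*$ and distinct pairs $(c_j,\alpha_j)\in B\times\mathbb N^k$. Take one with the fewest terms. Since $B$ is linearly independent, the exponent vectors are not all equal; say $\alpha_1\ne\alpha_2$.

A derivation $D\in\mathcal D$ multiplies the $j$th term by
$$\mu_j=De_j/e_j+\sum_i\alpha_{ji}Dg_i/g_i\in E.$$
Applying $D$ to the relation and subtracting $\mu_1$ times the relation removes the first term. By minimality, $\mu_2=\mu_1$. We may thus take $q=\alpha_2-\alpha_1$ and $e=e_1/e_2$. ∎

**Lemma 2.** *Let $D$ be a derivation of $F$ that maps a subfield $K$ into itself and annihilates $C\subseteq F$. Let $g_1,\dots,g_k\in F^*$ satisfy $Dg_i=c_ig_i$ with $c_i\in C$. If the $g_i$ are algebraically dependent over $K(C)$, then $\sum_iq_ic_i$ is algebraic over $K$ for some $q\in\mathbb Z^k\setminus\{0\}$.*

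*Proof.* Lemma 1, applied over $K(C)$, yields $q\ne0$ and $e\in K(C)^*$ such that $c=\sum_iq_ic_i$ equals $De/e$. Suppose that $c$ is transcendental over $K$. Choose $C'\subseteq C$ that completes $c$ to a transcendence basis of $K(C)$ over $K$, and let $E=K(C')$.

Then $e$ is algebraic over $E(c)$. A second application of Lemma 1 gives an integer $q'\ne0$ and nonzero $P,Q\in E[c]$ with
$$q'c=DP/P-DQ/Q.$$
Since $Dc=0$, the derivation does not increase degrees in $c$. The right side therefore has degree at most zero in $c$, a contradiction. ∎

**Lemma 3.** *Let $E\subseteq F$ be differential fields, let $z\in F$ be transcendental over $E$, and let $k\ge1$. There are a differential field $F'\supseteq E$ and embeddings $\iota_1,\dots,\iota_k\colon F\to F'$ fixing $E$ such that $\iota_1(z),\dots,\iota_k(z)$ are algebraically independent over $E$.*

*Proof.* Let $B\ni z$ be a transcendence basis of $F$ over $E$. Let $F'$ be the algebraic closure of the rational function field over $E$ in $k$ disjoint copies of $B$. The map from $B$ to its $j$th copy extends to a field homomorphism $\iota_j\colon F\to F'$ fixing $E$.

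Extend each derivation $\partial$ from $E$ to $F'$ by setting $\partial\iota_j(b)=\iota_j(\partial b)$ for $b\in B$. Then $\partial\circ\iota_j$ and $\iota_j\circ\partial$ agree on $E(B)$, and hence on its algebraic extension $F$. ∎

We now come to the tool itself. Think of $A_m$ as everything that machine $m$ can compute, and of $\Xi_m$ as the directions in which its data do not vary. The lemma says that if all machines together reach two nested exponentials, then a single machine already accounts for the inner one.

**Lemma 4 (Grid lemma).** *Let $K\subseteq F$ be differential fields and $M\ge1$. For $m\in[M]$, let $A_m\subseteq F$ be such that $K(A_m)$ is a differential field, and let $\Xi_m\subseteq K^N$ annihilate $A_m$. Let $z\in F\setminus\{0,-1\}$ and $g\in F^*$ satisfy*
$$\frac{\nabla z}{z}\in K^N,\qquad \partial z=0,\qquad \partial g=\frac z{1+z}\,g$$
*for some $\partial\in\{\partial_1,\dots,\partial_N\}$. If $g$ is algebraic over $K(A_1\cup\dots\cup A_M)$, then there are $m\in[M]$, an integer $q\ne0$, and $e\in K^*$ such that*
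$$q\,\frac{\xi z}{z}=\frac{\xi e}{e}\qquad\text{for all }\xi\in\Xi_m.$$

We will build many algebraically independent copies of $g$ from few copies of the sets $A_m$. The construction is modeled on the copy step of Zhang and Yeung [23] and the cube argument of Babai, Nisan, and Szegedy [2]. A related difference between one exponential and two nested ones is known in model theory as non-internality to the constants; see [10].

*Proof.* Suppose that the conclusion fails. Lemma 1 then gives the following.

$(*)$ In any differential field containing $K$, let $z'\ne0$ satisfy $\nabla z'/z'=\nabla z/z$, and let $C$ be a set annihilated by some $\Xi_m$. Then $z'$ is transcendental over $K(C)$.

Choose finite sets $A'_m\subseteq A_m$ such that $g$ is algebraic over $K(\bigcup_mA'_m)$, and fix an integer $k>\sum_m|A'_m|$.

*Building the grid.* For $j=0,\dots,M$, we construct a differential field $F_j\supseteq K$ and embeddings $\phi_\gamma\colon F\to F_j$ fixing $K$, indexed by $\gamma\in[k]^j$, with two properties:

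* (a) For each $m\le j$, the restriction of $\phi_\gamma$ to $A_m$ does not depend on the coordinate $\gamma_m$.
* (b) The elements $\phi_\gamma(z)$ are pairwise distinct.

For $j=0$, take the identity of $F$. Suppose that the embeddings for $j-1$ are given. Let $z_0$ be one of the elements $\phi_\gamma(z)$, and put $\lambda_\gamma=\phi_\gamma(z)/z_0$. All copies of $z$ have the same logarithmic gradient, since $\nabla z/z\in K^N$. Hence $\nabla\lambda_\gamma=0$.

Let $E\subseteq F_{j-1}$ be generated over $K$ by all $\lambda_\gamma$ and all sets $\phi_\gamma(A_j)$. This is a differential field, and its generators are annihilated by $\Xi_j$. By $(*)$, the element $z_0$ is transcendental over $E$.

Apply Lemma 3 to $E\subseteq F_{j-1}$ and $z_0$, call the resulting field $F_j$, and set $\phi_{(\gamma,i)}=\iota_i\circ\phi_\gamma$. Property (a) is inherited for $m<j$. It holds for $m=j$ because $\iota_i$ fixes $E$. Property (b) holds because $\phi_{(\gamma,i)}(z)=\lambda_\gamma\,\iota_i(z_0)$, where the $\lambda_\gamma\in E^*$ are distinct and the $\iota_i(z_0)$ are algebraically independent over $E$.

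*Counting.* Now let $\gamma$ range over $[k]^M$, and put $g_\gamma=\phi_\gamma(g)$. By (a), every element of $A'_m$ has at most $k^{M-1}$ images. All $g_\gamma$ are therefore algebraic over a field generated over $K$ by at most
$$k^{M-1}\sum_m|A'_m|<k^M$$
elements. Hence the family $(g_\gamma)$ is algebraically dependent over $K$.

As before, write $\phi_\gamma(z)=\lambda_\gamma z_0$, where $z_0$ is one of the copies, the $\lambda_\gamma$ are distinct and nonzero, and $\nabla\lambda_\gamma=0$. We have $\partial g_\gamma=c_\gamma g_\gamma$ and $\partial c_\gamma=0$ for $c_\gamma=\lambda_\gamma z_0/(1+\lambda_\gamma z_0)$. By Lemma 2, there are integers $q_\gamma$, not all zero, such that
$$\sum_\gamma q_\gamma\frac{\lambda_\gamma z_0}{1+\lambda_\gamma z_0}$$
is algebraic over $K$. This sum is a nonconstant rational function of $z_0$ over $K((\lambda_\gamma)_\gamma)$, because the poles $-1/\lambda_\gamma$ are distinct. So $z_0$ is algebraic over $K((\lambda_\gamma)_\gamma)$, contradicting $(*)$. ∎

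The number $M$ affects only the dimension of the grid. This is why our round bounds do not depend on the number of machines.

### 3.2 The Number of Rounds

The proof has four steps.

1. We turn a program into a chain of differential fields.
2. We call a node *known* if its value is algebraic over the current field, and we show that nodes with an unknown parent are algebraically independent.
3. We use the grid lemma to bound how far the known nodes advance in one step of the chain.
4. We compare this advance with the sets $\Phi^s_j$.

**Theorem 5.** *Let $G$ be a network and $s\ge2$. Every program with local memory $s$ that solves $f_G$ in the sense of (E) or (D) has at least*
$$\operatorname{depth}_s(G)/3-1$$
*rounds. If $G$ has fan-in at most two and $s\ge5$, then $9\operatorname{depth}_s(G)+1$ rounds suffice for a deterministic real-RAM program with local memory $s$ and $O(N)$ reducers per round.*

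The *butterfly* of depth $T$ and width $2^d$ has the nodes $(j,a)$, where $j\in[T]$ is the level and $a\in\{0,1\}^d$. The parents of $(j+1,a)$ are $(j,a)$ and $(j,a')$, where $a'$ is $a$ with bit $1+(j\bmod d)$ flipped. The output is any node on level $T$. The output of a path is its last node.

**Theorem 6.** *Consider programs with local memory $s\ge2$ that solve $f_G$ in the sense of (E) or (D).*

1. *If $G$ is a path with $L$ nodes, they need at least $2L/(s+6)-1$ rounds. For $s\ge3$, $\lceil 2L/(s-2)\rceil+1$ rounds suffice.*
2. *If $G$ is a butterfly of depth $T$ and width $2^d\ge s$, they need at least $T/(\log s+2)-1$ rounds. For $s\ge32$, $\lceil T/(\log s-4)\rceil+1$ rounds suffice.*

#### 3.2.1 From Programs to Fields

A *scheme* of arity $s$ at a point $x^*\in\mathbb R^N$ consists of finitely many *stages*, each with a finite nonempty set of *machines*. A machine has at most $s$ *arguments* $t_1,\dots,t_k$, each of which is a constant, an input, or a value from an earlier stage. It produces *values* $\psi(t_1,\dots,t_k)$, where $\psi$ is smooth near $t(x^*)$. Thus all values are smooth functions of the input near $x^*$.

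Let $\mathcal F$ be the fraction field of the ring of formal power series at $x^*$, with the partial derivatives as derivations. We regard smooth functions as elements of $\mathcal F$ by taking Taylor series. This respects sums, products, and derivatives, and it is injective on analytic functions on $\mathbb R^N$.

For a machine $m$, let $A_m\subseteq\mathcal F$ consist of the functions $\psi(t_1,\dots,t_k)$ for *all* smooth $\psi$. Let $K_0$ be the field of rational functions in the inputs, and let $K_r$ be generated over $K_{r-1}$ by the sets $A_m$ of stage $r$. The chain rule gives
$$\nabla(\psi(t))=\sum_i(\partial_i\psi)(t)\,\nabla t_i .$$
By induction, $K_{r-1}(A_m)$ and $K_r$ are therefore differential fields. Moreover, $A_m$ is annihilated by
$$\Xi_m=\{\xi\in K_{r-1}^N:\ \xi t_1=\dots=\xi t_k=0\}.$$

Let $V_m$ be the $\mathcal F$-span of $\nabla t_1,\dots,\nabla t_k$. These gradients lie in $K_{r-1}^N$, so $\Xi_m$ spans the orthogonal complement of $V_m$ in $\mathcal F^N$. Consequently,
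$$\text{if $\Xi_m$ annihilates $f\in\mathcal F$, then $\nabla f\in V_m$.}\tag{2}$$

A scheme *determines* $f$ if $f$ is algebraic over its last field.

**Lemma 7.** *Suppose that a program with $R$ rounds, local memory $s\ge1$, and total communication $W\le\infty$ solves $f$. Then some scheme of arity $s$ with $R+1$ stages determines $f$. Its machines have at most $W+N+2$ arguments in total.*

*Proof.* The *type* of a run is its discrete record, including all random bits and all answers. There are countably many types. A type fixes all routing and all functions $\psi$, so it defines $R+1$ stages of machines. The first stage consists of the first mappers, with one argument each. Stage $r+1$ consists of the reducers of round $r$, each merged with the mappers that process its output. We pad an empty stage with a machine without arguments. The values are defined and smooth on an open set that contains every input having a run of this type.

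*Case (E).* For a type $\tau$, let $X_\tau$ be the set of inputs that have a correct run of type $\tau$. These sets cover $\mathbb R^N$. By Baire's theorem, some $X_\tau$ is dense in an open ball. Choose $x^*\in X_\tau$ in this ball. Near $x^*$, the output value of $\tau$ is continuous and agrees with $f$ on a dense set, so it equals $f$. Hence $f\in K_{R+1}$.

*Case (D).* Every question asked in a run has the form $g(x,\alpha,\beta)\ge0$, where $g$ is analytic on $\mathbb R^{N+2}$ and may be regarded as a value of a machine. Altogether, countably many such *test functions* occur. Let $H$ be the hypersurface $\alpha=-\beta f(x)$, which is parametrized analytically by $(x,\beta)\in\mathbb R^{N+1}$.

We claim that some test function $g\not\equiv0$ vanishes on all of $H$. Otherwise, the zeros of each such function are nowhere dense in $H$, and Baire's theorem gives a point $a\in H$ at which none of them vanishes. A run on $a$ asks finitely many questions, so it recurs with the same random bits on a neighborhood of $a$. The point $a$ lies in the threshold set, so finitely many accepting runs on $a$ have total probability above $1/2$. All inputs near $a$ are then accepted with probability above $1/2$. This is impossible, since decreasing $\alpha$ leaves the threshold set.

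Fix such a $g$ and a type in which it occurs. Setting $\alpha=\beta=0$ in the machines of this type gives a scheme at an arbitrary point $x^*\in\mathbb R^N$. Every partial derivative of an original value $\psi(t)$, of any order, is a polynomial in derivatives of $\psi$ evaluated at $t$ and in partial derivatives of the $t_i$. By induction on the stages, its restriction to $\alpha=\beta=0$ lies in $K_{R+1}$.

Expand $g$ in powers of $\alpha$ and $\beta$. Let $\sum_{j=0}^kc_j(x)\alpha^j\beta^{k-j}$ be the lowest homogeneous part that is not identically zero. We have just seen that all $c_j$ lie in $K_{R+1}$. The coefficient of $\beta^k$ in the identity $g(x,-\beta f(x),\beta)=0$ gives
$$\sum_{j=0}^kc_j\,(-f)^j=0 .$$
The $c_j$ are analytic and not all zero, so $f$ is algebraic over $K_{R+1}$. ∎

#### 3.2.2 Known Nodes

Fix a network and a scheme on the same inputs. Let $S_r$ be the set of nodes $v$ for which $z_v$, or equivalently $h_v$, is algebraic over $K_r$. These nodes are *known* after stage $r$.

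By (1), the parents of a known node are known, so $S_r$ is closed. For a source $v$, the function $z_v$ is the exponential of a nonzero linear form and hence transcendental over $K_0$. Thus $S_0=\emptyset$.

Let $S_r^+$ be the set of nodes all of whose parents lie in $S_r$. It is closed and contains $S_r$ and all sources. For a set $U$ of nodes, write $K_r(U)=K_r(z_u:u\in U)$. If $U$ is closed, then $K_r(U)$ is a differential field. This follows from $\nabla z_u=z_u\nabla y_u$ by induction in topological order.

**Lemma 8.** *The elements $z_v$ with $v\notin S_r^+$ are algebraically independent over $K_r(S_r^+)$.*

*Proof.* Take a topological order that lists $S^+_r$ first. Suppose that some $z_v$ with $v\notin S_r^+$ is algebraic over the field generated over $K_r$ by the earlier $z_p$. Let $u\notin S_r$ be a parent of $v$. By (1), the derivation $\partial/\partial w_{uv}$ annihilates $h_u$ and all earlier $z_p$, and it multiplies $z_v$ by $h_u$. Lemma 2 shows that $h_u$ is algebraic over $K_r$, a contradiction. ∎

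#### 3.2.3 The Progress of One Stage

We need a comparison of poles, of the kind used in Liouville's theory of integration [21].

**Lemma 9.** *Let $z$ be transcendental over $E$. Let $D$ be a derivation of $E(z)$ that maps $E$ into itself and satisfies $Dz=\eta z$ with $\eta\in E$. Suppose that*
$$q\,D\Big(b+w\frac z{1+z}\Big)=\frac{De}e$$
*for an integer $q\ne0$ and some $b\in E$, $w\in E^*$, and $e\in E(z)^*$. Then $\eta=0$ and $Dw=0$.*

*Proof.* Write $e=(1+z)^jP/Q$, where $P,Q\in E[z]$ do not vanish at $-1$. The equation becomes
$$q\Big(Db+\frac{(Dw)z}{1+z}+\frac{w\eta z}{(1+z)^2}\Big)=\frac{j\eta z}{1+z}+\frac{DP}P-\frac{DQ}Q .$$
Since $D$ maps $E[z]$ into itself, the right side has at most a simple pole at $z=-1$. Hence $\eta=0$. The right side then has no pole at $-1$, so $Dw=0$. ∎

**Lemma 10.** *Let $v$ be a parent of a node $v'\in S_r$, where $r\ge1$. Let $U$ be the set of ancestors of $v$ that differ from $v$ and lie outside $S^+_{r-1}$. Then there is a machine $m$ in stage $r$ such that $\nabla y_u\in V_m$ for all $u\in U$, and $2|U|\le\dim V_m\le s$.*

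*Proof.* Let $K=K_{r-1}(S^+_{r-1}\cup U)$. The set $S^+_{r-1}\cup U$ is closed and contains the parents of $v$. So $K$ is a differential field containing $y_v$.

Apply Lemma 4 over $K$ to the machines of stage $r$, with $z=z_v$, $g=z_{v'}$, and $\partial=\partial/\partial w_{vv'}$. Its hypotheses hold by (1) and because $\nabla z_v/z_v=\nabla y_v\in K^N$. We obtain a machine $m$, an integer $q\ne0$, and $e\in K^*$ such that
$$q\,\xi y_v=\xi e/e\qquad\text{for all }\xi\in\Xi_m.\tag{3}$$

For each $u\in U$, choose a child $p(u)$ that is an ancestor of $v$. Since $S^+_{r-1}$ is closed, $p(u)\in U\cup\{v\}$. Fix $\xi\in\Xi_m$ and a topological order. We prove, going through $U$ in reverse order, that
$$\xi y_u=0\quad\text{and}\quad \xi w_{u,p(u)}=0 .\tag{4}$$

Let $E=K_{r-1}(S^+_{r-1}\cup U\setminus\{u\})$. Then $K=E(z_u)$, and $z_u$ is transcendental over $E$ by Lemma 8.

We check that $\xi$ maps $E$ into itself. The set $S^+_{r-1}$ and the nodes of $U$ before $u$ generate a differential subfield of $E$ that contains $y_u$. The derivation $\xi$ preserves this subfield because its coefficients lie in $K_{r-1}$. The remaining generators of $E$ belong to later nodes of $U$, and $\xi$ annihilates them by the induction hypothesis. So $\xi$ preserves $E$, and $\xi z_u/z_u=\xi y_u\in E$.

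For $p=p(u)$, we have $y_p=b+w_{up}z_u/(1+z_u)$ with $b\in E$. If $p=v$, then $q\,\xi y_p=\xi e/e$ by (3). Otherwise $\xi y_p=0$ by the induction hypothesis, which is the same equation with $1$ in place of $e$. In both cases, Lemma 9 gives (4).

By (2) and (4), the space $V_m$ contains $\nabla y_u$ and $\nabla w_{u,p(u)}$ for all $u\in U$. On the bias coordinates of $U$, the vectors $\nabla y_u$ form a triangular matrix with ones on the diagonal. The vectors $\nabla w_{u,p(u)}$ are distinct unit vectors that vanish on these coordinates. All $2|U|$ vectors are therefore linearly independent. ∎

#### 3.2.4 Counting the Rounds

*Proof of Theorem 5.* For the lower bound, take the scheme of Lemma 7, so that $o\in S_{R+1}$. We show by induction that $S_r\subseteq\Phi^s_{3r}$. This is clear for $r=0$.

If it holds for $r-1$, then $S^+_{r-1}\subseteq\Phi^s_{3r-2}$. Let $v'\in S_r$. By Lemma 10, every parent of $v'$ has at most $s/2+1\le s$ ancestors outside $S^+_{r-1}$. So all parents of $v'$ lie in $\Phi^s_{3r-1}$, and $v'\in\Phi^s_{3r}$. We conclude that $\operatorname{depth}_s(G)\le3(R+1)$.

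For the upper bound, let $s'=\lfloor s/5\rfloor$. In round $j$, each node of $\Phi^{s'}_j\setminus\Phi^{s'}_{j-1}$ is evaluated by its own reducer. The node has at most $s'$ unevaluated ancestors. For each of them, the reducer receives one bias, at most two weights, and at most two previously computed values. Inputs and computed values are carried along by one reducer each. This evaluates $f_G$ in $\operatorname{depth}_{s'}(G)$ rounds, and one more round tests the threshold.

It remains to compare the two depths. Suppose that $\Phi^s_j\subseteq\Phi^{s'}_i$. A node of $\Phi^s_{j+1}$ has at most $s$ ancestors outside $\Phi^{s'}_i$. If they are listed in topological order, each further phase absorbs the next $s'$ of them. Since $\lceil s/s'\rceil\le9$, we get $\Phi^s_{j+1}\subseteq\Phi^{s'}_{i+9}$. Hence $\operatorname{depth}_{s'}(G)\le9\operatorname{depth}_s(G)$. ∎

*Proof of Theorem 6.* Take the scheme of Lemma 7 again.

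For the path, number the nodes $1,\dots,L$. Suppose that stage $r$ extends the known nodes from the first $i$ to the first $j\ge i+4$. Lemma 10 with $v=j-1$ has $|U|=j-i-3$. So every stage gains at most $s/2+3$ nodes, and $(R+1)(s/2+3)\ge L$. Conversely, one reducer can receive the current value and the parameters of the next $\lfloor(s-1)/2\rfloor\ge(s-2)/2$ nodes.

For the butterfly, let $i$ be the highest level containing a node of $S_{r-1}$, or $0$ if there is none. Then $S^+_{r-1}$ lies in the first $i+1$ levels. Suppose that $S_r$ contains a node on level $j\ge i+4$. Each of its parents has $2^{\min(j-i-3,d)}$ ancestors on level $i+2$. By Lemma 10, this number is at most $s/2<2^d$, so $j-i\le\log s+2$. The same bound holds trivially if $j-i\le3$. Hence $(R+1)(\log s+2)\ge T$.

Conversely, let $k=\lfloor\log\lfloor s/5\rfloor\rfloor$, which exceeds $\log s-4$ for $s\ge32$. A node has fewer than $2^k$ ancestors on its own level and the $k-1$ levels below. The program of Theorem 5 therefore completes at least $k$ levels per round. ∎

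The bound for paths also applies to one exact pass of stochastic gradient descent for logistic regression. Use parameters $\theta_1,\dots,\theta_{L+1}$, initially zero, and $\theta'_1,\dots,\theta'_L$, initially $b_1,\dots,b_L$. Let the $j$th example $X_j$ have label $0$, entry $1$ at $\theta_j$ and $\theta'_j$, and entry $-w_{j,j+1}$ at $\theta_{j+1}$, where $w_{L,L+1}=1$. All its other entries are zero. With step size one, step $j$ subtracts $h_jX_j$ from the parameter vector, and the pass ends with $\theta_{L+1}=h_L$. Piecewise smooth programs thus need at least $2L/(s+6)-1$ rounds for $L$ examples with three features each.

### 3.3 The Total Communication

We now consider circuits that are much larger than their input. Let $d,L,J\ge1$. The inputs are $x\in\mathbb R^d$, a real $\tau$, and the $2L-1$ parameters of a path with $L$ nodes, so $N=d+2L$.

For $j\in[J]$, let $G_j$ be this path with the linear form $\sum_{i=1}^dj^{i-1}x_i$ at its first node. All these paths share their weights and biases. Define
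$$f_{d,L,J}=\sum_{j=1}^J\tau^jf_{G_j}.$$
This function has a real circuit of size $O(JN)$ and depth $O(L+\log(JN))$.

**Theorem 11.** *Suppose that a program with local memory $1\le s<d$ solves $f_{d,L,J}$ in the sense of (E) or (D) in fewer than $L/3-1$ rounds. Then its total communication is at least $J-N-2$.*

*Proof.* Take the scheme of Lemma 7. It has fewer than $L/3$ stages. The elements of $\mathcal F$ that are algebraic over its last field form a differential field, which contains $\tau$ and $f_{d,L,J}$. Differentiating $J$ times with respect to $\tau$ shows that it contains $f_{G_J}$. Subtracting $\tau^Jf_{G_J}$ and repeating shows that it contains every $f_{G_j}$.

Fix $j$. All $L$ nodes of $G_j$ are eventually known, so some stage gains at least four of them. Lemma 10 then applies with a nonempty set $U$. It gives a node $u$ of $G_j$ and a machine $m(j)$ with $\nabla y_u\in V_{m(j)}$. The projection of $\nabla y_u$ to the $x$-coordinates is
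$$\Big(\prod_{p<u}w_{p,p+1}\,h_p(1-h_p)\Big)\cdot(1,j,\dots,j^{d-1}),$$
and the scalar factor is nonzero in $\mathcal F$. So the projection of $V_{m(j)}$ contains $(1,j,\dots,j^{d-1})$.

Any $d$ of these Vandermonde vectors are linearly independent. A machine with $k<d$ arguments therefore equals $m(j)$ for at most $k$ indices $j$. The machines thus have at least $J$ arguments in total, and Lemma 7 gives the claim. ∎

### 3.4 Separating the Classes

**Corollary 12.** *The classes over the real RAM with $+,-,\times,\sigma$ and comparisons satisfy the following.*

1. *For every $i\ge1$, some language in $\mathcal{NC}^{i+1}_\sigma\cap\mathcal{DMRC}^i_\sigma$ requires $\Omega(\log^iN)$ rounds from every analytic program with local memory $O(N^{1-\varepsilon})$, for every $\varepsilon>0$. In particular, $\mathcal{DMRC}^{i}_\sigma\not\subseteq\mathcal{MRC}^{i-1}_\sigma$.*
2. *$\mathcal P_\sigma\not\subseteq\mathcal{MRC}_\sigma$.*
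3. *$\mathcal{DMRC}^0_\sigma\not\subseteq\mathcal{NC}_\sigma$.*
4. *$\mathcal{NC}^{i+1}_\sigma\not\subseteq\mathcal{MRC}^i_\sigma$ for every $i\ge0$.*

*Proof.* Each language consists of the threshold sets of a family of functions. Surplus inputs are ignored, as our definition of a network permits.

1. Use the largest butterfly of width $2^d$ and depth $T=d^{i+1}$ that fits the input. Then $N=\Theta(2^dd^{i+1})$, and the language is in $\mathcal{NC}^{i+1}_\sigma$. For large $N$, the local memory is at most $2^d$, so Theorem 6 gives $\Omega(d^i)$ rounds.

   For the upper bound, process $k=\lfloor d/4\rfloor$ levels per round. These levels split into independent pieces with $2^k$ nodes per level. Each piece needs $O(k2^k)=O(\sqrt N)$ reals, and each real goes to only one reducer. This is a $\mathcal{DMRC}^i_\sigma$ program with $\varepsilon=1/2$.

2. Use a path with $\Theta(N)$ nodes. By Theorem 6, local memory $O(N^{1-\varepsilon})$ forces $\Omega(N^\varepsilon)$ rounds.

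3. Use a path with $\Theta(\sqrt N)$ nodes, which a single reducer can evaluate. A real circuit of depth $\Delta$ yields an analytic program with local memory two and $O(\Delta)$ rounds. Theorem 6 therefore gives $\Delta=\Omega(\sqrt N)$.

4. Use $f_{d,L,J}$ with $L=\lceil\log^{i+1}N\rceil$, $d=N-2L$, and $J=N^3$. The language is in $\mathcal{NC}^{i+1}_\sigma$. For large $N$, an $\mathcal{MRC}^i_\sigma$ program has local memory below $d$ and fewer than $L/3-1$ rounds. Its total communication is $O(N^2\log^iN)$, contradicting Theorem 11. ∎

Item 4 does not contradict the simulation of Frei and Wada, whose circuits are Boolean and whose memory bounds grow with the circuit. Item 3 is an unconditional counterpart of the observation in [11] that the Boolean inclusion would imply $\mathcal P=\mathcal{NC}$.

## 4 Conclusion and Research Opportunities

For exact real computation with piecewise smooth local functions, we have determined the MapReduce round complexity of every sigmoid network of fan-in two up to a constant factor. In this setting, the logarithmic speedup over circuit depth cannot be improved in general, and attaining it can require communication close to the circuit size. For globally analytic programs, the same bounds hold for decision problems. They separate the MapReduce classes over the sigmoid real RAM from each other and from the corresponding circuit classes.

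Our results give no lower bounds for Boolean inputs or for finite precision, where the barrier of [22] still applies. Three intermediate questions seem more accessible.

The first is whether the decision bounds hold for piecewise analytic programs. Our proof follows a test function along the decision boundary to the subspace $\alpha=\beta=0$, which requires global analyticity.

The second is which other gates can replace $\sigma$. The fields $K_r$ contain all rational functions of earlier values, and being known is defined up to algebraic extensions. The method therefore says nothing about arithmetic circuits or nested square roots.

The third is whether the bound on the rounds in Theorem 11 can be removed. This would give $\mathcal{NC}^1_\sigma\not\subseteq\mathcal{MRC}_\sigma$.
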